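# An Elementary Proof of the Sample Complexity Bound for Smooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Write $N(\epsilon,\delta)$ for the sample size at which the sample optimizer of a stochastic program is $\epsilon$-optimal with probability $1-\delta$. Armbruster (2007) showed that $N(\epsilon,\delta)=O(\epsilon^{-1}\log\delta^{-1})$ for smooth objectives with quadratic growth. His main theorem is a uniform tail bound for sample gradients, deduced from a deep inequality of Talagrand. We prove it from first principles, with the same exponent, the same polynomial factor, and explicit constants. The proof is Chernoff's method together with one calculus inequality, which bounds the maximum of a function by an exponential average of its tangent planes. It needs no covering numbers, chaining, symmetrization, or concentration theorem for suprema.

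## 1 Introduction

Let $F(x,\omega)$ be the cost of a decision $x\in K\subseteq\mathbb R^d$ under a random outcome $\omega$, and let $\omega^1,\dots,\omega^n$ be independent copies of $\omega$. The stochastic program and its sample average problem minimize, over $K$,

$$f(x):=\mathbb E\,F(x,\omega)\qquad\text{and}\qquad f_n(x):=\frac1n\sum_{i=1}^nF(x,\omega^i).\tag{1}$$

Let $x^*$ minimize $f$, let $x_n$ be any measurable minimizer of $f_n$, and put $z^*:=f(x^*)$. The sample complexity is

$$N(\epsilon,\delta):=\min\{n:\Pr[f(x_n)-z^*\ge\epsilon]\le\delta\}.\tag{2}$$

Armbruster (2007) bounds it by controlling the gradient error $f_n'-f'$ uniformly on $K$ (his theorem 7 and corollaries 8 and 9). Our aim is a short, self-contained proof of those results.

**Motivating Example** We begin with a variant of Armbruster's quadratic example, in which uniformity costs nothing. Take $K=[-r,r]^d$ and $F(x,\omega)=\|x\|^2-2\omega\sum_jx_j$, where $\omega=\pm1$ with equal probability. Each coordinate of $x_n$ is the sample mean $\bar\omega$ clipped to $[-r,r]$. So for $0<\epsilon\le dr^2$, we have $f(x_n)-z^*\ge\epsilon$ exactly when $|\bar\omega|\ge\lambda:=\sqrt{\epsilon/d}$.

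Chernoff's method considers

$$h:=\sum_{i=1}^n\left(\lambda\omega^i-\log\mathbb E\,e^{\lambda\omega}\right),\qquad\text{for which}\qquad\mathbb E\,e^h=1.\tag{3}$$

By lemma 1 below, $\bar\omega\ge\lambda$ forces $h\ge n\lambda^2/2$. By Markov's inequality this has probability at most $e^{-n\lambda^2/2}$. Treating $-\bar\omega$ in the same way gives $N(\epsilon,\delta)\le\lceil2d\epsilon^{-1}\log(2/\delta)\rceil$.

**Lemma 1** (Hoeffding, 1963). *If $|X|\le1$, then $\log\mathbb E\,e^{\lambda X}\le\lambda\,\mathbb EX+\lambda^2/2$.*

*Proof.* At $\lambda=0$ the left side has value $0$ and derivative $\mathbb EX$. Its second derivative is the variance of $X$ under the law with density proportional to $e^{\lambda X}$, and so is at most $1$. □

In general $h$ depends on $x$, and we must bound $\mathbb E\,e^{\max h}$. We replace $\max h$ by tangent values $h(y)+v\cdot h'(y)$, where neither $y$ nor $v$ depends on the sample. A tangent value is again a sum of independent terms. Since $\mathbb E\,e^{h(y)}=1$ for every $y$, its exponential moment has no first-order term in $v$. This cancellation yields the same polynomial factor as Talagrand's inequality.

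**Paper Overview** Section 2 reviews earlier arguments, states the tail bounds, and derives the sample complexity. Section 3 concludes. The appendix proves the tail bounds, using no outside result beyond calculus and the basic facts of integration.

## 2 Bounds

Primes and $\partial_j$ denote derivatives in $x$, and $\|\cdot\|$ is the Euclidean or operator norm. We assume that $F(x,\cdot)$ is integrable for each $x$.

Armbruster's proof estimates bracketing numbers with lemmas of Pflug (1999). It then invokes a version of theorem 1.3 of Talagrand (1994), which carries the difficulty. A single net with a union bound is more elementary, but loses a factor $\log\epsilon^{-1}$ in $N(\epsilon,\delta)$. Chaining avoids such logarithms; see Oliveira and Thompson (2017) and Zekhnini et al. (2026).

The shortest other route we know combines three theorems: symmetrization, the vector contraction inequality of Maurer (2016), and the bounded differences inequality of McDiarmid (1989). Foster et al. (2018) apply tools of this kind to gradients. This route gives a tail of the form $e^{-t+O(\sqrt t)}$. To reach Armbruster's $t^{d/2}e^{-t}$, one must also partition $K$ at a scale depending on $t$, in the manner of Talagrand, and apply the three theorems on each piece.

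Closest to our argument is Golubev and Spokoiny (2009). They also subtract the log moment generating function at each point and bound an exponential moment of the supremum. Their bound uses local covering numbers and exponential moments of the normalized increments, and it multiplies the exponent by a factor less than one. We use only a second moment of the derivative and keep the full exponent.

To state the results, let $H(t):=t^{d/2}e^{-t}$, and let $H^{-1}$ be the inverse of its decreasing branch $t\ge d/2$. Put

$$B_V(t):=30^d\left(1+180V\sqrt{2t/d}\right)^de^{-t},\qquad C(V):=60(1+180V).$$

For $t\ge d/2$ we have $1\le\sqrt{2t/d}$, and hence

$$B_V(t)\le\left(C(V)/\sqrt{2d}\right)^dH(t).\tag{4}$$

We first record the $O(\epsilon^{-2})$ bound, which is a by-product of our argument. Armbruster takes $\sup_x\|F'(x,\omega)\|$ as the Lipschitz modulus in it.

**Theorem 2** (theorem 6 of Armbruster, 2007). *Let $K\subseteq[0,D]^d$ be compact. Suppose that $|F|\le C_0$ and that $F(\cdot,\omega)$ is $L(\omega)$-Lipschitz, with $C_1:=\mathbb EL^2<\infty$. Put $V:=D\sqrt{dC_1}/(2C_0)$ and $C_2:=(C(V)/\sqrt{2d})^d$. Then for all $\epsilon\ge0$,*

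$$\Pr[f(x_n)-z^*\ge\epsilon]\le B_V(t),\qquad t:=\frac{n\epsilon^2}{8C_0^2}.\tag{5}$$

*In particular, the probability is at most $C_2H(t)$ when $t\ge d/2$.*

The main theorem concerns gradients.

**Theorem 3** (theorem 7 of Armbruster, 2007). *Let $K\subseteq[0,D]^d$ be the closure of a nonempty open convex set. Let $F'(\cdot,\omega)$ be continuous on $K$ and differentiable in its interior, and suppose that*

$$\widehat C_0:=\sup_{x,j,\omega}|\partial_jF(x,\omega)|\in(0,\infty),\qquad\widehat C_1:=d^{2/d}\,\mathbb E\sup_x\|F''(x,\omega)\|^2<\infty.$$

*Put $\widehat V:=D\sqrt{d\widehat C_1}/(2\widehat C_0)$ and $\widehat C_2:=(C(\widehat V)/\sqrt{2d})^d$. Then for all $\Delta\ge0$,*

$$\Pr\left[\sup_x\|f_n'(x)-f'(x)\|\ge\Delta\right]\le B_{\widehat V}(t),\qquad t:=\frac{n\Delta^2}{2d\widehat C_0^2}.\tag{6}$$

*In particular, the probability is at most $\widehat C_2H(t)$ when $t\ge d/2$.*

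The constants are Armbruster's, with his unspecified universal function $C(\cdot)$ made explicit. He states the bounds involving $H$ for all $t\ge0$. Some restriction is necessary, because at $t=0$ the probabilities equal $1$ while $H(0)=0$. The range $t\ge d/2$ is the one his complexity bounds use. For any $\theta\in(0,1)$, replacing $C$ by $C/\sqrt\theta$ extends (4) to $t\ge\theta d/2$. The bounds (5) and (6) hold without restriction.

The passage to sample complexity is deterministic and follows Armbruster. We treat his two growth conditions together.

**Corollary 4** (corollaries 8 and 9 of Armbruster, 2007). *In the setting of theorem 3, let $c>0$ and suppose that one of the following holds for all $x\in K$:*

*(i) $f'(x)\cdot(x-x^*)\ge2c\|x-x^*\|^2$, in which case put $\kappa:=2c$;*

*(ii) $f(x)\ge z^*+c\|x-x^*\|^2$, in which case put $\kappa:=c$.*

*Then*

$$\Pr[\|x_n-x^*\|\ge\Delta]\le\widehat C_2H(t)\qquad\text{whenever}\qquad t:=\frac{n\kappa^2\Delta^2}{2d\widehat C_0^2}\ge\frac d2.\tag{7}$$

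*If also $f(x)\le z^*+c_2\|x-x^*\|^2$ on $K$, then for $\epsilon>0$ and $\delta\in(0,1)$,*

$$N(\epsilon,\delta)\le\left\lceil\frac{2c_2(\widehat C_0/\kappa)^2\,d\,t_\delta}{\epsilon}\right\rceil,\qquad t_\delta:=H^{-1}(\delta/\widehat C_2).\tag{8}$$

*Here $t_\delta\le2\log\delta^{-1}+2d\log(C(\widehat V)/2)$, and $t_\delta\sim\log\delta^{-1}$ as $\delta\to0$.*

*Proof.* Let $S:=\sup_x\|f_n'(x)-f'(x)\|$. Since $x_n$ minimizes $f_n$ on a convex set, $f_n'(x_n)\cdot(x_n-x^*)\le0$. So in case (i),

$$2c\|x_n-x^*\|^2\le(f'-f_n')(x_n)\cdot(x_n-x^*)\le S\|x_n-x^*\|.$$

In case (ii), the inequality $f_n(x_n)\le f_n(x^*)$ and the mean value theorem give

$$c\|x_n-x^*\|^2\le(f-f_n)(x_n)-(f-f_n)(x^*)\le S\|x_n-x^*\|.$$

In both cases $S\ge\kappa\|x_n-x^*\|$, so theorem 3 gives (7).

The number $t_\delta$ exists because $\widehat C_2H(d/2)=(C(\widehat V)/(2\sqrt e))^d>1$. Taking $\Delta=\sqrt{\epsilon/c_2}$ in (7) gives (8). Finally,

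$$t_\delta=\log\delta^{-1}+d\log(C(\widehat V)/2)+\tfrac d2\log(2t_\delta/d).$$

The last term is at most $t_\delta/2$, and it is $o(t_\delta)$ as $\delta\to0$. □

With $\kappa=2c$ and $\kappa=c$, these are equations (18)–(21) of Armbruster (2007), with the sample size rounded to an integer. In the motivating example, the coefficient of $\epsilon^{-1}\log\delta^{-1}$ in (8) is $2d(1+r)^2$. As $r\to0$, this tends to the value $2d$ found directly.

## 3 Conclusion

The bound $N(\epsilon,\delta)=O(\epsilon^{-1}\log\delta^{-1})$ follows from Chernoff's method once the maximum over $K$ is replaced by an average of tangent planes. Independence is used once, to factor the expectation of a product. The argument recovers both of Armbruster's tail bounds and their corollaries, and does not require the minimizers to be unique or interior. His limit formula as $\epsilon\to0$ is a separate consequence of the asymptotic normality of $x_n$, and we have not revisited it. We have not tried to optimize the numerical constants.

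## Appendix: Proofs of Theorems 2 and 3

In lemma 5 and proposition 6, $K\subseteq[0,D]^d$ is compact and convex with volume $|K|>0$. Call a function *regular* if it is continuous on $K$ and has a bounded derivative in the interior. Maxima of continuous random functions are measurable, being suprema over a countable dense set.

The first lemma is deterministic. It is an exponential form of the averaging along rays behind Morrey's inequality (see Gilbarg and Trudinger, 1983, chapter 7). The use of integral inequalities to control random functions goes back at least to Garsia et al. (1970). The Jensen step is the change of measure familiar from PAC-Bayesian bounds (Catoni, 2007).

**Lemma 5.** *If $h$ is regular and $0<\rho\le1$, then*

$$e^{\max_Kh}\le\left(\frac e\rho\right)^d\sum_{v\in\{-\rho D,\,\rho D\}^d}\frac1{|K|}\int_Ke^{h(y)+v\cdot h'(y)}\,dy.\tag{9}$$

*Proof.* Let $w(y):=\max_v[h(y)+v\cdot h'(y)]$ and $I:=|K|^{-1}\int_Ke^w$. Fix $x\in K$. For interior $y$ and $0<s\le\rho$, the point $y_s:=x+s(y-x)$ is interior. Every coordinate of $(s-\rho)(y-x)$ lies in $[-\rho D,\rho D]$, so

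$$\frac{d}{ds}\big[(s-\rho)h(y_s)\big]=h(y_s)+(s-\rho)(y-x)\cdot h'(y_s)\le w(y_s).$$

Integrating gives $h(x)\le\rho^{-1}\int_0^\rho w(y_s)\,ds$.

Now average over $y$. The map $y\mapsto y_s$ sends $K$ into itself and has Jacobian $s^d$. So by Jensen's inequality,

$$\frac1{|K|}\int_Kw(y_s)\,dy\le\log\left(\frac1{|K|}\int_Ke^{w(y_s)}\,dy\right)\le\log(s^{-d}I).$$

Hence $h(x)\le\rho^{-1}\int_0^\rho\log(s^{-d}I)\,ds=\log\big((e/\rho)^dI\big)$. Bounding the maximum over $v$ in $e^w$ by a sum gives (9). □

The next proposition takes the place of Talagrand's inequality. In its proof, $e^k$ is a family of likelihood ratios, and (11) is the classical fact that the score has mean zero. The expected maximum of a likelihood ratio is the integral of Shtarkov (1987), whose $n^{d/2}$ growth is known from Rissanen (1996). We need neither paper's results.

**Proposition 6.** *Let $g(\cdot,\omega)$ be regular, with $|g|\le1$, $\|g'(x,\omega)\|\le L(\omega)$, and $\ell:=\sqrt{\mathbb EL^2}<\infty$. Then for all $\lambda\ge0$,*

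$$\Pr\left[\max_{x\in K}\left(\frac1n\sum_{i=1}^ng(x,\omega^i)-\mathbb E\,g(x,\omega)\right)\ge\lambda\right]\le15^d\left(1+90D\ell\lambda\sqrt n\right)^de^{-n\lambda^2/2}.\tag{10}$$

*Proof.* We may assume $\lambda\le2$, since otherwise the event is empty. Put $\rho:=(1+90D\ell\lambda\sqrt n)^{-1}$ and, as in (3),

$$k(x,\omega):=\lambda g(x,\omega)-\log\mathbb E\,e^{\lambda g(x,\omega)}.$$

Then $k\le4$. Dominated convergence gives $k'=\lambda(g'-\mathbb E[e^kg'])$, so at each interior point

$$\mathbb E\,e^k=1,\qquad\mathbb E[e^kk']=0.\tag{11}$$

Since $\mathbb E\,e^{2k}\le e^4$, the Cauchy–Schwarz inequality gives $\|\mathbb E[e^kg']\|\le e^2\ell$. Thus for each $v$ in (9),

$$|v\cdot k'|\le a(\omega):=\rho D\sqrt d\,\lambda\,(L(\omega)+e^2\ell).$$

Because $a$ may be unbounded, we replace steep functions by a constant. Let $\tilde k(\cdot,\omega):=k(\cdot,\omega)$ if $a(\omega)\le1$, and $\tilde k(\cdot,\omega):=4$ otherwise. Then $\tilde k\ge k$, and

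$$e^{\tilde k+v\cdot\tilde k'}\le e^k(1+v\cdot k')+2e^4a^2.\tag{12}$$

If $a\le1$, this follows from $e^u\le1+u+u^2$ for $|u|\le1$. If $a>1$, the left side is $e^4$ and the right side is at least $e^4(2a^2-a)\ge e^4$.

Take expectations in (12). By (11) and $2e^4(1+e^2)^2<90^2$,

$$\mathbb E\,e^{\tilde k+v\cdot\tilde k'}\le1+2e^4\,\mathbb Ea^2\le1+d(90\rho D\ell\lambda)^2\le1+d/n.$$

Let $h(x):=\sum_i\tilde k(x,\omega^i)$. By independence, $\mathbb E\,e^{h(y)+v\cdot h'(y)}\le(1+d/n)^n\le e^d$ for every interior $y$ and every $v$. Lemma 5 and Fubini's theorem now give

$$\mathbb E\,e^{\max h}\le(2e^2/\rho)^d\le(15/\rho)^d.$$

On the event in (10), lemma 1 and $\tilde k\ge k$ imply $\max h\ge n\lambda^2-n\lambda^2/2=n\lambda^2/2$. Markov's inequality finishes the proof. □

If $D\ell\sqrt d/2\le V$, then the right side of (10) is at most $2^{-d}B_V(n\lambda^2/2)$. We use the proposition in this form.

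*Proof of theorem 2.* Let $T:=\max_K|f_n-f|$. As $f_n(x_n)\le f_n(x^*)$, we have $f(x_n)-z^*\le2T$. If $K$ is convex with interior and $F(\cdot,\omega)$ is regular, then proposition 6 applied to $\pm F/C_0$ gives

$$\Pr[T\ge M]\le B_V\big(nM^2/(2C_0^2)\big)\qquad(M\ge0).\tag{13}$$

Taking $M=\epsilon/2$ proves (5), and (4) gives the last claim.

In general, extend $F$ to $\mathbb R^d$ as $\min\{C_0,\min_{y\in K}[F(y,\omega)+L(\omega)\|x-y\|]\}$, and convolve it with a smooth density supported in a ball of radius $\eta$ about $0$. This preserves the bounds $C_0$ and $L$, and changes $F$ on $K$ by at most $\eta L$. So (13) holds for the resulting deviation $T_\eta$ on $[0,D]^d$, and $\liminf_{\eta\to0}T_\eta\ge T$. By Fatou's lemma, $\Pr[T\ge M]\le\liminf_{\eta\to0}\Pr[T_\eta\ge M']$ for $0\le M'<M$. Letting $M'\uparrow M$ proves (13) for $T$; the case $M=0$ is trivial. □

*Proof of theorem 3.* By dominated convergence, $\partial_jf=\mathbb E\,\partial_jF$. If $\|f_n'(x)-f'(x)\|\ge\Delta$, then some coordinate of this difference has magnitude at least $\Delta/\sqrt d$. So the event in (6) implies the event in (10), with $\lambda=\Delta/(\sqrt d\,\widehat C_0)$, for one of the $2d$ functions $g=\pm\partial_jF/\widehat C_0$.

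For each of them take $L(\omega)=\sup_x\|F''(x,\omega)\|/\widehat C_0$, discarding the null set on which this is infinite. Then $D\ell\sqrt d/2\le\widehat V$ and $n\lambda^2/2=t$. The probability is therefore at most $2d\cdot2^{-d}B_{\widehat V}(t)\le B_{\widehat V}(t)$. The last claim follows from (4). □
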